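# Besov smoothness of generic deep learning representation layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elisha and Dekel [1] attach to each layer of a network a Besov smoothness index, defined through the wavelet decomposition of a Random Forest, and observe that its numerical estimate grows with depth. We ask for which weights the index itself can grow. We show that every measurable labeling of the $n$-dimensional cube has one point and one direction that control the answer. If $\kappa$ neuron gradients at that point are needed to span that direction, then the index of the layer is at most $\theta/(2(\kappa-\theta))$, where $\theta\in[0,1]$ depends only on the labels. The bound is attained for every $\kappa$ and holds even for tree ensembles with arbitrary coefficients. When the first layer is fully connected, $\kappa=n$ for almost all weights. No layer is then smoother than the input, and every bi-Lipschitz layer has exactly the classical Besov index of the labels. For ReLU networks we also prove a version that holds at every finite number of terms.

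## 1 Introduction

Our point of departure is the analysis of hidden layers in [1], continued in [2]. There, the class label is viewed as a function of the features of a layer and expanded in the geometric wavelets of a forest. The sparsity of the expansion defines a smoothness index $\alpha$. In well trained networks the estimated index rises from one layer to the next, which is interpreted as an improving geometry of the classes.

A small example shows why it is worth asking what the exact index does. Label the unit square by the sign of $x_1-1/2$. One split separates the classes, so the index is infinite. Now rotate the features by a small angle. The trees must follow a slanted line with a staircase, and the index falls to $1/2$, however small the angle is.

One might expect richer situations to be more robust. A general labeling may be aligned with different directions at different places and scales. A wide nonlinear layer offers many families of curved splits, and the trees of an ensemble may cancel each other's errors. We prove that none of this changes the picture.

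Let $\theta$ be the exponent with which the probability of a change of label decays under small translations of the input. We show the following.

1. Every labeling $f$ has a point $x_0$ and a direction $\xi_0$ such that every feature map $\Phi$ which is regular at $x_0$ satisfies
$$\alpha(f,\Phi)\le \frac{\theta}{2(\kappa-\theta)} .$$
Here $\kappa\le n$ is the number of feature gradients at $x_0$ needed to span $\xi_0$ (Theorem 3.5). Equality occurs for all $\theta$ and $\kappa$ (Theorem 5.1).
2. Every bi-Lipschitz feature map satisfies $\alpha(f,\Phi)\ge\theta/(2(n-\theta))$ (Theorem 3.1).
3. If the first layer is fully connected, then for almost all weights $\kappa=n$ in every layer, whatever the depth and width. Almost surely this persists throughout gradient training (Theorem 4.1 and Corollary 4.2).
4. Suppose the label is constant near the boundary of the cube. On average over rotations of the input, a ReLU network then reduces the $M$-term error by at most a factor independent of $M$, of the weights and of the labeling. We also find the exact order of the error in randomly rotated coordinates (Theorem 5.2).

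The closest earlier results are in [2], [3], where the dyadic tree gives a lower bound on the index of a domain with smooth boundary. This corresponds to $\theta=1$ and $\Phi=\mathrm{Id}$ in item 2. The B-space theory of [4], [5] relates approximation to smoothness over a given hierarchy of partitions, whereas we need a bound over all hierarchies at once. Lower bounds for axis-parallel trees are known for special targets, such as additive models [6] and, for Mondrian trees, ridge functions [7]. The harm that rotations do to forests was observed experimentally in [8]. We know of no earlier inverse theorem that covers arbitrary labelings, signed ensembles and nonlinear features. Our proof builds on two classical facts: sums of ridge functions are annihilated by products of directional derivatives [9], and in generic directions the Fourier transform of a polytope is a sum over its vertices [10].

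Section 2 fixes the definitions. Section 3 contains the direct and inverse theorems, and Section 4 applies them to networks. Section 5 treats exceptional weights and finite $M$, and Section 6 concludes. The inverse theorem is proved in the Appendix.

## 2 Wavelet decomposition of forests over a feature map

Inputs are uniformly distributed in $\Omega_0=(0,1)^n$, $n\ge2$. As in [1], the $L$ classes are identified with the vertices of a regular simplex in $\mathbb R^{L-1}$, which we take to be centered at the origin with unit edges. A **labeling** is a measurable map $f$ from $\Omega_0$ to these vertices that is not a.e. constant. Unless stated otherwise, functions on $\Omega_0$ are extended by zero.

A **feature map** is a Borel map $\Phi=(\phi_1,\dots,\phi_m):\mathbb R^n\to\mathbb R^m$. A **cell** is a set $\Omega_0\cap\Phi^{-1}(I_1\times\dots\times I_m)$, where the $I_i$ are intervals. A tree $\mathcal T$ over $\Phi$ starts from $\Omega_0$ and recursively splits a cell into two cells of positive volume by thresholding one feature.

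We write $|\Omega|$ for the volume of a cell in the input space, which is the fraction of the data it contains. This is the population form of the error measured in [1]. Volume in the feature space is not an alternative when $m>n$, since the data then occupy a null set there.

Let $\vec E_\Omega$ be the mean of $f$ over $\Omega$. For a child $\Omega'$ of $\Omega$, the geometric wavelet is $\psi_{\Omega'}=\mathbf 1_{\Omega'}(\vec E_{\Omega'}-\vec E_\Omega)$. If $\Omega$ has children $\Omega',\Omega''$, put $\Psi_\Omega=\psi_{\Omega'}+\psi_{\Omega''}$. The functions $\Psi_\Omega$ are pairwise orthogonal. We call $\mathcal T$ **complete** if $f=\vec E_{\Omega_0}+\sum_\Omega\Psi_\Omega$ in $L_2(\Omega_0)$. Its $\tau$-sparsity is
$$N_\tau(f,\mathcal T)=\Big(\sum_{\Omega\in\mathcal T,\ \Omega\ne\Omega_0}\|\psi_\Omega\|_2^\tau\Big)^{1/\tau}.$$
Throughout, the parameters $\alpha,\tau,\gamma$ are linked by
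$$\frac1\tau=\alpha+\frac12,\qquad \gamma=\alpha\tau=1-\frac\tau2=\frac{2\alpha}{1+2\alpha}. \tag{2.1}$$

**Definition 2.1.** The **Besov index** $\alpha(f,\Phi)$ is the supremum of the $\alpha>0$ for which some complete tree over $\Phi$ has $N_\tau(f,\mathcal T)<\infty$.

Let $\Sigma_M(\Phi)$ consist of all sums $\sum_{j=1}^M c_j\mathbf 1_{\Omega_j}$, with arbitrary cells $\Omega_j$ and vectors $c_j$, and put
$$\sigma_M(f,\Phi)=\inf_{g\in\Sigma_M(\Phi)}\|f-g\|_{L_2(\Omega_0)} .$$
The **ensemble index** $\bar\alpha(f,\Phi)$ is the supremum of the $\alpha>0$ with $\sigma_M(f,\Phi)=O(M^{-\alpha})$. In both cases $\sup\emptyset=0$.

A forest has finite $\tau$-sparsity exactly when each of its trees does. So $\alpha(f,\Phi)$ is the index of [1], [2] for the best possible forest. The sparsity is equivalent to the Besov semi-norm of [1] when $|\Omega'|\le\rho|\Omega|$ for all children and a fixed $\rho<1$. Our upper bounds hold with or without this condition. The class $\Sigma_M(\Phi)$ contains all $M$-term wavelet approximations of all forests, and all boosted ensembles with $M$ leaves in total.

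**Lemma 2.2.** $\alpha(f,\Phi)\le\bar\alpha(f,\Phi)$.

*Proof.* This is the usual Stechkin argument. Let $\mathcal T$ be complete with $N_\tau=N_\tau(f,\mathcal T)<\infty$. Since $\tau<2$, we have $\sum\|\Psi_\Omega\|_2^\tau\le N_\tau^\tau$, so the $j$-th largest norm is at most $N_\tau j^{-1/\tau}$. Keeping the mean and the $M$ largest terms gives an element of $\Sigma_{2M+1}(\Phi)$. Its squared error is at most $N_\tau^2\sum_{j>M}j^{-1-2\alpha}=O(M^{-2\alpha})$. ∎

## 3 Geometric function space theory of labelings

Write $\Delta_hf=f(\cdot+h)-f$ and
$$\omega(t)=\sup_{|h|\le t}\big|\{x\in\mathbb R^n:\Delta_hf(x)\ne0\}\big|,\qquad \theta=\sup\{s\ge0:\ \omega(t)=O(t^s)\text{ as }t\to0\}. \tag{3.1}$$
The function $\omega$ is nondecreasing, continuous and subadditive, so $0\le\theta\le1$. Smooth class boundaries give $\theta=1$.

Since $f$ takes finitely many values, $\sup_{|h|\le t}\|\Delta_hf\|_\tau^\tau\sim\omega(t)$ for every $\tau>0$. Hence the classical Besov semi-norm, defined with first differences, satisfies
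$$|f|^\tau_{B^{n\alpha}_\tau}\sim\int_0^1t^{-n\gamma}\omega(t)\,\frac{dt}t .$$
It is finite for $n\gamma<\theta$ and infinite for $n\gamma>\theta$. The **classical index** of $f$ is therefore
$$\alpha_*(f)=\frac{\theta}{2(n-\theta)} .$$

We first show that a representation which does not collapse distances retains this much smoothness.

**Theorem 3.1.** *If $\Phi$ is bi-Lipschitz on $\Omega_0$, then $\alpha(f,\Phi)\ge\alpha_*(f)$.*

*Proof.* Let $0<\alpha<\alpha_*(f)$. Then $n\gamma<\theta\le1$, and in particular $\tau>1$. We use a randomly shifted grid to control the cells of small volume.

Choose $z$ uniformly in $[0,1]^m$. For $l=jm+i$ with $0\le i<m$, take the grid of boxes with a corner at $z$ whose first $i$ sides have length $2^{-j-1}$ and whose other sides have length $2^{-j}$. Let $\mathcal P_l$ be the corresponding partition of $\Omega_0$ into cells, and $\Omega_{(l)}(x)$ the cell containing $x$. The partition $\mathcal P_0$ is reached by finitely many splits. Ignoring splits that have a null child, we obtain a tree $\mathcal T_z$. The cells of $\mathcal P_l$ have diameter at most $C_02^{-j}$, so $\mathcal T_z$ is complete.

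Define, independently of $z$,
$$u_j(x)=2^{jn}\int_{|h|\le(C_0+1)2^{-j}}|\Delta_hf(x)|\,dh,\qquad\text{so that}\quad \int u_j\le C\omega(2^{-j}).$$
For $\Omega\in\mathcal P_l$, take a ball of radius $2^{-j}$ centered in $\Omega$, and let $c_\Omega$ be the mean of $f$ over its intersection with $\Omega_0$. Then $|f-c_\Omega|\le Cu_j$ on $\Omega$. For a child $\Omega'$ we have $|\vec E_{\Omega'}-\vec E_\Omega|\le1$, and so
$$\begin{aligned}\|\psi_{\Omega'}\|_2^\tau&\le|\Omega'|^{1-\gamma}|\vec E_{\Omega'}-c_\Omega|+|\Omega|^{1-\gamma}|\vec E_\Omega-c_\Omega|\\&\le C|\Omega'|^{-\gamma}\int_{\Omega'}u_j+C|\Omega|^{-\gamma}\int_\Omega u_j .\end{aligned}$$
Thus the passage from $\mathcal P_l$ to $\mathcal P_{l+1}$ contributes at most $C\int_{\Omega_0}u_j(x)|\Omega_{(l+1)}(x)|^{-\gamma}dx$ to $N_\tau^\tau$.

Fix $x$ and let $r=\min_{k\le m}\operatorname{dist}(\phi_k(x)-z_k,\,2^{-j-1}\mathbb Z)$. Since $\Phi$ is Lipschitz, $|\Omega_{(l+1)}(x)|\ge cr^n$. Also $\mathbb P(r<s2^{-j})\le4ms$ for $s>0$. As $n\gamma<1$, it follows that $\mathbb E|\Omega_{(l+1)}(x)|^{-\gamma}\le C2^{jn\gamma}$.

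The expected contribution of all levels is therefore at most $C\sum_j2^{jn\gamma}\omega(2^{-j})<\infty$. So $N_\tau(f,\mathcal T_z)<\infty$ almost surely. ∎

For $\Phi=\mathrm{Id}$ the same estimates hold with $z=0$. The tree is then the dyadic one, which satisfies the volume condition with $\rho=1/2$.

For the inverse direction we locate the roughest part of $f$ in both position and direction. One writes $f\in H^s(x,\xi)$ if there are $\chi\in C_c^\infty(\mathbb R^n)$ with $\chi(x)\ne0$ and an open cone $\Gamma\ni\xi$ such that
$$\int_\Gamma|\eta|^{2s}|\widehat{\chi f}(\eta)|^2d\eta<\infty .$$
We use one standard fact about this notion [11, §8.2]: if $f\in H^s(x,\xi)$ for all unit vectors $\xi$, then $f$ belongs to the Sobolev space $H^s$ in a neighborhood of $x$.

**Definition 3.2.** A pair $(x_0,\xi_0)\in\overline{\Omega}_0\times S^{n-1}$ is **critical** for $f$ if $f\notin H^s(x_0,\xi_0)$ for every $s>\theta/2$. When $\theta=1$ we also require $x_0\in\Omega_0$.

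**Lemma 3.3.** *Every labeling has a critical pair.*

*Proof.* Call $x$ good if $f$ is in $H^s$ near $x$ for some $s>\theta/2$.

Suppose $\theta<1$ and all points of $\overline\Omega_0$ are good. A finite partition of unity gives $f\in H^s(\mathbb R^n)$ for some $\theta/2<s<1$. Then $\omega(t)=O(t^{2s})$, which contradicts (3.1).

Suppose $\theta=1$ and all points of $\Omega_0$ are good. On a small ball $B$ around any such point,
$$\|\Delta_hf\|_{L_1(B)}=\|\Delta_hf\|^2_{L_2(B)}=o(|h|).$$
So the distributional gradient of $f$ vanishes in $\Omega_0$ and $f$ is constant, which is excluded.

In both cases there is an admissible point $x_0$ that is not good. If every $\xi$ had some $s>\theta/2$ with $f\in H^s(x_0,\xi)$, finitely many of the cones would cover the sphere. A single $s>\theta/2$ would then serve for all $\xi$, and $x_0$ would be good. ∎

For $S\subset\{1,\dots,m\}$, let $V_S(x)=\operatorname{span}\{\nabla\phi_i(x):i\in S\}$.

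**Definition 3.4.** The map $\Phi$ is **regular** at $x_0$ if, in a neighborhood of $x_0$, it is real-analytic and each $\dim V_S(x)$ is constant. Its **alignment number** at $(x_0,\xi_0)$ is
$$\kappa=\min\big(\{n\}\cup\{\#S:\ \xi_0\in V_S(x_0)\}\big).$$

A piecewise affine map is regular in the interior of each piece. The value $\kappa=1$ means that the gradient of some neuron is exactly parallel to $\xi_0$. The following is our main result.

**Theorem 3.5.** *Let $(x_0,\xi_0)$ be critical for $f$. Let $\Phi$ be regular at $x_0$, with alignment number $\kappa$. Then*
$$\alpha(f,\Phi)\le\bar\alpha(f,\Phi)\le\frac{\theta}{2(\kappa-\theta)}, \tag{3.2}$$
*where the right side is $\infty$ if $\kappa=\theta=1$. In particular, if $\kappa=n$ and $\Phi$ is bi-Lipschitz on $\Omega_0$, then $\alpha(f,\Phi)=\bar\alpha(f,\Phi)=\alpha_*(f)$.*

*Proof.* The second inequality of (3.2) is proved in the Appendix. The rest follows from Lemma 2.2 and Theorem 3.1. ∎

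**Remark.** The number of features does not appear in (3.2). For an invertible matrix $A$, the alignment number is the number of nonzero entries of $A^{-T}\xi_0$. So all the bases in which forests beat the classical index lie on a single algebraic hypersurface. In the plane, a labeling has at most one such pair of orthogonal axes.

## 4 Smoothness of the representation layers for almost all weights

We consider networks built from finitely many compositions of real-analytic functions and the operation $\max$. This allows ReLU, leaky ReLU, tanh, sigmoid, GELU, pooling and softmax. Such a function is real-analytic on an open set of full measure. Indeed, on each connected open set where $u_1$ and $u_2$ are analytic, $u_1-u_2$ vanishes either identically or on a relatively closed null set, so the property passes to $\max(u_1,u_2)$.

We assume that the input enters through a fully connected affine map. The $k$-th layer is then
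$$\Phi_k(x)=G_k(Wx+b,\,v),\qquad W\in\mathbb R^{n_1\times n},\quad b\in\mathbb R^{n_1},$$
where $v$ collects the remaining weights. Put $w=(W,b,v)$.

**Theorem 4.1.** *Fix such an architecture and a labeling $f$. For Lebesgue almost every $w$, all layers satisfy*
$$\alpha(f,\Phi_k)\le\bar\alpha(f,\Phi_k)\le\alpha_*(f)\le\alpha(f,\mathrm{Id}). \tag{4.1}$$
*The first two inequalities are equalities in every layer that is bi-Lipschitz on $\Omega_0$.*

*Proof.* Fix a critical pair and a layer $G=G_k$. By Theorems 3.1 and 3.5, it suffices to show that for almost every $w$ the layer is regular at $x_0$ with $\kappa=n$.

Replace the variable $b$ by $z=Wx_0+b$, which preserves Lebesgue measure. Then $\Phi_k(x)=G(z+W(x-x_0),v)$. Let $O$ be an open set of full measure on which $G$ is analytic, and let $G_S$ denote the components of $G$ indexed by $S$.

On each connected component of $\mathbb R^{n_1\times n}\times O$, the matrix $D_zG_S(z,v)\,W$ is analytic in $(W,z,v)$. It attains its maximal rank on an open subset of full measure. On this subset the rank is unchanged by small changes of $z$. Intersecting over all $S$, we find that $\Phi_k$ is regular at $x_0$ for almost every $w$.

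Now fix $(z,v)\in O$ and $S$ with $\#S<n$. Let $u_1,\dots,u_r$ be a basis of the row space of $D_zG_S(z,v)$, so that $r<n$. Then $V_S(x_0)$ is spanned by $W^Tu_1,\dots,W^Tu_r$. The linear map $W\mapsto(W^Tu_1,\dots,W^Tu_r)$ is onto $(\mathbb R^n)^r$. Since $r<n$, the $r$-tuples whose span contains $\xi_0$ form a null set. So $\xi_0\notin V_S(x_0)$ for almost every $W$, and Fubini's theorem completes the proof. ∎

For example, take a fully connected network with widths $n\le n_1\le n_2\le\cdots$ and leaky ReLU or tanh activations. For almost all weights its matrices are injective and its layers are bi-Lipschitz. All hidden layers then have the same index.

Trained weights depend on the labels, so one might expect them to be exceptional. After finitely many steps they are not.

**Corollary 4.2.** *Fix also a finite training set and a loss built from the same operations. Run mini-batch gradient descent with step size $\eta$, from an initial $w$ that has a probability density, choosing the batches independently of this initial value. For all but countably many $\eta$, almost surely (4.1) holds in every layer at every step.*

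*Proof.* We use the non-singularity of the gradient step; compare [12]. There are finitely many batch losses $\mathcal L$. Each is analytic on an open set of full measure, which has countably many components. Pick a point in each component, and exclude those $\eta$ for which $1/\eta$ is an eigenvalue of the Hessian there.

For the remaining $\eta$, the function $\det(I-\eta\nabla^2\mathcal L)$ is analytic and not identically zero on each component. Thus $w\mapsto w-\eta\nabla\mathcal L(w)$ is a local diffeomorphism off a null set, and preimages of null sets are null. Every iterate therefore has a density, and Theorem 4.1 applies. ∎

**Remarks.**

(i) Theorem 3.5 applies to every architecture, but a convolutional first layer may have $\kappa<n$ for generic filters. The proof of Theorem 4.1, with $v$ absent, shows that any fixed network satisfies (4.1) after almost every affine perturbation of its input, however small.

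(ii) The upper bounds hold for every forest of complete trees, greedy or not. The lower bounds concern the best tree, and we do not claim that a greedy algorithm finds it.

## 5 Applications and examples

### 5.1 Exceptional layers

On the exceptional set of weights, a single orthogonal layer can realize each of the bounds (3.2). For $\theta=0$ there is nothing to prove.

**Theorem 5.1.** *For every $0<\theta\le1$ there is a labeling $f$ with exponent $\theta$ and the following property. For each $\kappa\in\{1,\dots,n\}$, some orthogonal map $\Phi$ has alignment number $\kappa$ at every critical pair, and*
$$\alpha(f,\Phi)=\bar\alpha(f,\Phi)=\frac{\theta}{2(\kappa-\theta)} .$$

*Proof.* We take $f(x)=F(x_1)$. If $\theta=1$, let $F$ have a single jump, at $1/2$. If $\theta<1$, put $\beta=\theta/(1-\theta)$ and let $F$ alternate between two labels on the intervals
$$J_k=\big((k+1)^{-\beta},\,k^{-\beta}\big],\qquad |J_k|\sim k^{-1-\beta}.$$
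The number of these intervals longer than $t$ is of order $t^{-1/(1+\beta)}$, and the others have total length of order $t^\theta$. Hence $\omega(t)\sim t^\theta$, in any dimension.

Consider first the single feature $x_1$. For $\theta=1$ its index is infinite. For $\theta<1$, split off $J_1,J_2,\dots$ in turn. This tree is complete, and both wavelets of the $k$-th split have squared norm at most $|J_k|$. So $N_\tau^\tau\le C\sum_kk^{-(1+\beta)\tau/2}$, which is finite when $\gamma<\theta$.

The index of this feature is thus at least $\theta/(2(1-\theta))$, which exceeds $\alpha_*(f)$. By Theorem 3.5 its alignment number is less than $n$, so every critical pair has $\xi_0=\pm e_1$. The same tree settles the case $\kappa=1$, with $\Phi=\mathrm{Id}$.

For $\kappa\ge2$, take an orthogonal $\kappa\times\kappa$ matrix $A$ with no zero in its first column, and let $\Phi=A\oplus I_{n-\kappa}$. Exactly $\kappa$ rows are needed to express $e_1$, so (3.2) gives the upper bound. For the lower bound, apply Theorem 3.1 to $F(x_1)$ and $A$ on $(0,1)^\kappa$. Multiplying all cells by $(0,1)^{n-\kappa}$ leaves the wavelet norms unchanged. ∎

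This example also shows why our results are compatible with the experiments of [1], which fit the decay of the error over the first 1000 terms. Let $\theta<1$ and
$$\Phi_\delta(x)=\big(x_1+\delta(x_2+\dots+x_n),\,x_2,\dots,x_n\big),\qquad\delta>0 .$$
Here $\kappa=n$, so the index is $\alpha_*(f)$. Yet the cells $\{\phi_1\in J_k\}$, $k\le M$, give
$$\sigma_M(f,\Phi_\delta)^2\le C(M^{-\beta}+M\delta).$$
The error therefore obeys the exceptional rate $M^{-\theta/(2(1-\theta))}$ for all $M\le\delta^{-(1-\theta)}$. Better alignment lengthens this range without changing the index.

### 5.2 The error at a finite number of terms

We say that $\Phi$ has **complexity** $N$ if $m\le N$ and $\Phi$ is affine on each component of the complement of at most $N$ hyperplanes. For a layer of a ReLU network, convolutional or not, $N$ is bounded in terms of the architecture.

In this subsection we assume that $f$ equals one label $\vec e$ within distance $d_0>0$ of $\partial\Omega_0$, and we extend $f$ by $\vec e$. Let $f_0=f-\vec e$, and let $\omega_0$ be its modulus (3.1). Define
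$$t_M=\max\{t>0:\ \omega_0(t)\ge Mt^n\},\qquad \varepsilon_M=\omega_0(t_M)=Mt_M^n .$$
The maximum exists and $t_M\le2$, because $\omega_0$ is continuous, $\omega_0\le2$, and $\omega_0(t)\ge ct$ for small $t$.

**Theorem 5.2.** *There are $C=C(n)$ and $c=c(n,N,d_0)>0$ such that, for every such $f$, every $\Phi$ of complexity $N$ and every $M\ge1$,*
$$\sup_{R\in O(n)}\sigma_M(f,R)^2\le C\varepsilon_M,\qquad \mathbb E_R\,\sigma_M(f,\Phi\circ R)^2\ge c\,\varepsilon_M .$$
*The expectation is over Haar measure on $O(n)$. In particular, $\mathbb E_R\,\sigma_M(f,R)^2\sim\varepsilon_M$.*

*Proof.* **Upper bound.** Enclose $\Omega_0$ in a cube of side $\sqrt n$ aligned with the rows of $R$. Let $g_j$ take the majority label on each dyadic subcube of side $s_j=2^{-j}\sqrt n$. The volume on which $f\ne g_j$ is at most
$$\sum_Q|Q|^{-1}\,\big|\{(x,y)\in Q\times Q:f(x)\ne f(y)\}\big|\le C\omega_0(s_j).$$
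So $g_i-g_{i-1}$ is nonzero on at most $Cs_i^{-n}\omega_0(s_i)$ cubes of side $s_i$. Since $\omega_0(s_i)\le2^{j-i}\omega_0(s_j)$ for $i\le j$, and $n\ge2$, the function $g_j$ needs at most $1+Cs_j^{-n}\omega_0(s_j)$ terms.

Take the largest $j$ with $s_j\ge\lambda t_M$, or $j=0$ if there is none. The number of terms is at most $1+C\lambda^{1-n}M$, which is less than $M+1$ for a large $\lambda=\lambda(n)$. As $s_j<2\lambda t_M$, the squared error is at most $C\varepsilon_M$.

**Lower bound.** For a box $B$, the function $\mathbf 1_B\circ\Phi$ is constant on the components of the complement of at most $N'=N+2N2^N$ hyperplanes. Their normals lie in a set of at most $N'$ vectors that does not depend on $B$. For each proper subspace spanned by a subset of these normals, choose a unit vector orthogonal to it. Repeating vectors if necessary, we get $v_1,\dots,v_\ell$ with $\ell=2^{N'}$.

Call a point a vertex if the normals of the hyperplanes through it span $\mathbb R^n$. There are at most $\binom{N'}n$ vertices. Near any other point, $\mathbf 1_B\circ\Phi$ is annihilated by some $\partial_{v_i}$. Thus the distribution $\prod_i\partial_{v_i}(\mathbf 1_B\circ\Phi)$ is supported on the vertices. The operator $\prod_i\Delta_{tv_i}$ is $\prod_i\partial_{v_i}$ followed by convolution with a measure supported in the ball of radius $\ell t$.

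Now put $D=\prod_i\Delta_{tR^Tv_i}$. Let $g=\sum_{j\le M}c_j\mathbf 1_{B_j}\circ\Phi\circ R$, regarded as a function on $\mathbb R^n$. By the above, $Dg$ vanishes outside a set of measure at most $CMt^n$. If $2\ell t<d_0$, then wherever $Df=Df_0$ is nonzero, all the points involved in $D$ lie in $\Omega_0$. Since $|Df_0|\le2^\ell$, taking the infimum over $g$ gives
$$\|Df_0\|_2^2\le4^\ell\sigma_M(f,\Phi\circ R)^2+CMt^n. \tag{5.1}$$

Next we average over $R$. Let $u$ be uniform on $S^{n-1}$. Its first coordinate has a density in $L_{3/2}[-1,1]$. By periodicity, the function $s\mapsto\log|e^{i\varrho s}-1|$ is bounded in $L_3[-1,1]$ uniformly in $\varrho\ge1$. So for $t|\xi|\ge1$, the inequalities of Jensen and Hölder give
$$\mathbb E_R\prod_{k=1}^\ell|e^{it\xi\cdot R^Tv_k}-1|^2\ge\exp\big(2\ell\,\mathbb E\log|e^{it\xi\cdot u}-1|\big)\ge c(n,\ell).$$
With $H(t)=\int_{|\xi|\ge1/t}|\hat f_0|^2$, Plancherel's theorem yields $\mathbb E_R\|Df_0\|_2^2\ge cH(t)$. The same computation with a single difference yields $H(t)\le C\omega_0(t)$.

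The reverse comparison is of a known type [13]. For an integer $\Lambda\ge1$, split the region $|\xi|<1/t$ into dyadic shells to get
$$\frac{\omega_0(t)}\Lambda\le\omega_0\Big(\frac t\Lambda\Big)\le CH(t)+\frac C{\Lambda^2}\sum_{j\ge0}4^{-j}H(2^{j+1}t)\le CH(t)+\frac{C'}{\Lambda^2}\,\omega_0(t).$$
A large $\Lambda$ gives $H(t)\ge c\,\omega_0(t)$.

Finally, take $t=t_M/\lambda$ in (5.1), with an integer $\lambda>4\ell/d_0$. Then
$$4^\ell\,\mathbb E_R\,\sigma_M(f,\Phi\circ R)^2\ge c\,\omega_0(t)-CMt^n\ge(c\lambda^{-1}-C\lambda^{-n})\,\varepsilon_M .$$
Since $n\ge2$, a large $\lambda=\lambda(n,N,d_0)$ completes the proof. ∎

## 6 Conclusion

Adaptive forests can exceed the classical Besov index of a labeling only when fewer than $n$ neurons are exactly aligned with one direction determined by the labels, or when the layer is irregular at the corresponding point. With a fully connected first layer, this happens on a null set of weights, which finitely many gradient steps almost surely avoid.

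In this setting, the growth reported in [1], [2] cannot be growth of the optimal asymptotic index beyond that of the input. It can reflect the size of the semi-norm and the range of $M$ over which the error decays quickly, as in Section 5.1. The constant in Theorem 5.2 leaves ample room for such gains, and finding its true dependence on depth and width is a natural next problem.

## Appendix: Proof of Theorem 3.5

We show that, near $x_0$, every ensemble over $\Phi$ solves one fixed linear differential equation, away from $O(M)$ sets of codimension $\kappa$. The equation is elliptic in the direction $\xi_0$, so fast approximation would make $f$ too smooth at its critical pair. Because the equation is exact, no bound on the coefficients of the ensemble is needed.

For affine features, the operator is a product of directional derivatives. For nonlinear features the corresponding vector fields need not commute, and the product has to be corrected. The first lemma does this by the good filtration argument from the theory of $\mathcal D$-modules [14, Ch. 2]. We take the principal symbol of a vector field $X$ to be $X(x)\cdot\xi$.

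**Lemma A.1.** *Let $X_1,\dots,X_\ell$ be real-analytic vector fields that do not vanish at $x_0$. There are $q\ge1$ and differential operators $P,R_1,\dots,R_\ell$, with analytic coefficients near $x_0$, such that $P=R_iX_i$ for every $i$ and the principal symbol of $P$ is $\prod_i(X_i(x)\cdot\xi)^q$.*

*Proof.* Let $\mathcal D$ be the ring of germs at $x_0$ of differential operators with analytic coefficients, and $\mathcal D_k$ the operators of order at most $k$. The associated graded ring is a polynomial ring over the convergent power series, so it is Noetherian.

Let $\mathcal M=\bigoplus_i\mathcal D/\mathcal DX_i$, and let $\mathcal M_k$ be the image of $(\mathcal D_k)^\ell$, with $\mathcal M_{-1}=0$. Put $e=(1,\dots,1)\in\mathcal M_0$ and $\mathcal N_k=\mathcal De\cap\mathcal M_k$.

The graded module $\bigoplus_k\mathcal N_k/\mathcal N_{k-1}$ embeds in the finitely generated module $\bigoplus_k\mathcal M_k/\mathcal M_{k-1}$. It is therefore generated by the classes of finitely many elements $A_je\in\mathcal N_{k_j}$, with $k_j\ge0$. Let $c\ge0$ be an integer bounding the orders of the $A_j$. Induction on $k$ gives
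$$\mathcal N_k=\sum_j\mathcal D_{k-k_j}A_je\subset\mathcal D_{k+c}\,e .$$

Let $Q=X_1\cdots X_\ell$. For $A\in\mathcal D_k$ and any $i$, commutativity of principal symbols gives
$$QA-A\Big(\prod_{j\ne i}X_j\Big)X_i\in\mathcal D_{k+\ell-1}.$$
Hence $Q\mathcal M_k\subset\mathcal M_{k+\ell-1}$. With $q=c+1$, we obtain $Q^qe\in\mathcal N_{q\ell-q}\subset\mathcal D_{q\ell-1}e$.

So $Q^qe=Ae$ for some $A$ of order less than $q\ell$. The operator $P=Q^q-A$ has the required symbol, and $Pe=0$ says that $P\in\mathcal DX_i$ for every $i$. ∎

**Lemma A.2.** *Under the assumptions of Theorem 3.5, there is a differential operator $P$, analytic near $x_0$, whose principal symbol does not vanish at $(x_0,\xi_0)$, with the following property. For every sufficiently small open ball $U$ centered at $x_0$ there is a constant $C$ such that, for each box $B=I_1\times\dots\times I_m$, some relatively closed $Z\subset U$ satisfies*
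$$P(\mathbf 1_B\circ\Phi)=0\ \text{ in }U\setminus Z,\qquad |\{y\in\mathbb R^n:\operatorname{dist}(y,Z)<t\}|\le Ct^\kappa\quad(0<t\le1).$$

*Proof.* Let $S$, possibly empty, satisfy $\dim V_S<\kappa$. Then $V_S(x_0)$ is spanned by fewer than $\kappa$ gradients, so it does not contain $\xi_0$. Let $X_S(x)$ be the orthogonal projection of $\xi_0$ onto $V_S(x)^\perp$. This field is analytic because $\dim V_S$ is constant. It satisfies
$$X_S\phi_i=0\quad(i\in S),\qquad X_S(x_0)\cdot\xi_0=|X_S(x_0)|^2>0 .$$
Let $P$ be the operator given by Lemma A.1 for all these fields. Its principal symbol is nonzero at $(x_0,\xi_0)$.

Given $B$, let $S(x)$ be the set of $i$ for which $\phi_i(x)$ is an endpoint of $I_i$. Put $Z=\{x\in U:\dim V_{S(x)}\ge\kappa\}$.

Let $x\in U\setminus Z$ and $S=S(x)$. Near $x$, the function $\mathbf 1_B\circ\Phi$ is a constant multiple of $\prod_{i\in S}\mathbf 1_{I_i}(\phi_i)$. This product is a bounded pointwise limit of smooth functions of $(\phi_i)_{i\in S}$, so $X_S$ annihilates it as a distribution. Hence so does $P=R_SX_S$.

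The set $Z$ is a union of at most $2^\kappa\binom m\kappa$ level sets in $U$ of maps $\Phi_T=(\phi_i)_{i\in T}$ with $\#T=\dim V_T=\kappa$. If $U$ is small, each such $\Phi_T$ can be completed to a coordinate system on a neighborhood of the closure of the doubled ball $2U$. For small $t$, the $t$-neighborhood of $U\cap\{\Phi_T=a\}$ lies in $2U\cap\{|\Phi_T-a|\le Ct\}$. This set has measure at most $Ct^\kappa$, uniformly in $a$. For the remaining $t\le1$ the bound is trivial. ∎

The last lemma is the usual elliptic parametrix estimate, localized to a shrinking ball.

**Lemma A.3.** *Let $P$ have order $d$ and smooth coefficients on an open ball $U$. Suppose its principal symbol $p$ has no zeros on $U\times\Gamma$, where $\Gamma\subset\mathbb R^n\setminus\{0\}$ is an open cone. For $\chi\in C_c^\infty(U)$ and $a\in C_c^\infty(\Gamma)$, define $T_h$ by*
$$\widehat{T_hu}(\xi)=a(h\xi)\,\widehat{\chi u}(\xi).$$
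*For each $0<\epsilon<1$ there is $C$ such that, if $0<h\le1$, $y\in\mathbb R^n$, $u\in L_2(U)$ and $Pu=0$ in $U\cap B(y,h^{1-\epsilon})$, then*
$$|T_hu(y)|\le Ch\,(1+|y|)^{-n}\|u\|_{L_2(U)} .$$

*Proof.* For $b\in C_c^\infty(U\times\Gamma)$, put
$$k[b](x)=(2\pi h)^{-n}\int e^{i(y-x)\cdot\xi/h}\,b(x,\xi)\,d\xi .$$
Then $T_hu(y)=\int k[r_0]\,u\,dx$, where $r_0(x,\xi)=\chi(x)a(\xi)$.

The transpose of $P$ satisfies $h^dP^{\mathsf T}k[b]=k[i^dpb+hA_hb]$. Here $A_h$ is a differential operator in $x$ whose coefficients are smooth in $x$ and polynomial in $\xi$ and $h$. Define recursively $b_j=r_j/(i^dp)$ and $r_{j+1}=-A_hb_j$. Then $k[r_j]=h^dP^{\mathsf T}k[b_j]+hk[r_{j+1}]$, and so
$$k[r_0]=P^{\mathsf T}k[b]+h^{n+1}k[r_{n+1}],\qquad b=\sum_{j=0}^nh^{d+j}b_j .$$

The symbols $b$ and $r_{n+1}$ are supported in $\operatorname{supp}r_0$, and their derivatives are bounded uniformly in $h$. For either of them, integration by parts in $\xi$ gives, for all $K$ and $\nu$,
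$$|\partial_x^\nu k[\,\cdot\,](x)|\le C_{K,\nu}\,h^{-n-|\nu|}\,(1+|x-y|/h)^{-n-K}. \tag{A.1}$$

Let $t=h^{1-\epsilon}$. Choose $\zeta\in C_c^\infty(B(y,t))$, equal to $1$ on $B(y,t/2)$, with $|\partial^\nu\zeta|\le C_\nu t^{-|\nu|}$. The function $\zeta k[b]$ is a test function in $U\cap B(y,t)$, so $\int u\,P^{\mathsf T}(\zeta k[b])=0$. Therefore
$$T_hu(y)=\int_U u\,\Big(P^{\mathsf T}\big((1-\zeta)k[b]\big)+h^{n+1}k[r_{n+1}]\Big)\,dx .$$
On the support of $1-\zeta$ we have $|x-y|/h\ge h^{-\epsilon}/2$. By (A.1), the factor multiplying $u$ is at most $C(h^{\epsilon K-n-d}+h)(1+|x-y|)^{-n}$. Take $\epsilon K\ge n+d+1$ and apply the Cauchy–Schwarz inequality on the bounded set $U$. ∎

**Completion of the proof.** Suppose that the second inequality of (3.2) fails. By (2.1), there is then $\alpha>0$ with
$$\sigma_M(f,\Phi)=O(M^{-\alpha})\qquad\text{and}\qquad\kappa\gamma>\theta .$$

Take $P$ from Lemma A.2. Choose a small ball $U$ around $x_0$ and a cone $\Gamma\ni\xi_0$ so that Lemmas A.2 and A.3 both apply. If $x_0\in\Omega_0$, take $\overline U\subset\Omega_0$ and put $\iota=0$. Otherwise put $\iota=1$, and recall that in this case $\theta<1$. Choose $\chi$ with $\chi(x_0)\ne0$. Choose $a$ equal to $1$ on $\Gamma'\cap\{1\le|\xi|\le2\}$, for a smaller open cone $\Gamma'\ni\xi_0$. The operators $T_h$ are bounded on $L_2$ and on $L_\infty$, uniformly in $h$.

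Let $0<h\le1$ and $t=h^{1-\epsilon}$. Pick $g\in\Sigma_M(\Phi)$ with $\|f-g\|_2\le CM^{-\alpha}$, so that also $\|g\|_2\le C$. In $U$ we have $Pg=0$ away from $\partial\Omega_0$ and from the $M$ sets $Z$ belonging to the cells of $g$. Let $Y$ be the $t$-neighborhood of the union of these $M$ sets and $U\cap\partial\Omega_0$. Then
$$|Y|\le C(Mt^\kappa+\iota t).$$

On $Y$ we use the bound $|T_hf|\le C$. Outside $Y$ we write $T_hf=T_h(f-g)+T_hg$ and apply Lemma A.3 to each component of $g$. This gives
$$\|T_hf\|_2^2\le C\big(Mt^\kappa+\iota t+M^{-2\alpha}+h^2\big).$$
With $M=\lceil t^{-\kappa/(1+2\alpha)}\rceil$, the right side is at most $C(t^{\kappa\gamma}+\iota t+h^2)$.

We have $\kappa\gamma>\theta$ and $2>\theta$, and also $1>\theta$ whenever $\iota=1$. So for a sufficiently small $\epsilon$ there is $\theta'>\theta$ with $\|T_hf\|_2^2\le Ch^{\theta'}$. Taking $h=2^{-j}$, we obtain
$$\int_{\Gamma'\cap\{2^j\le|\xi|\le2^{j+1}\}}|\widehat{\chi f}(\xi)|^2d\xi\le C\,2^{-j\theta'},\qquad j\ge0 .$$
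Hence $f\in H^s(x_0,\xi_0)$ for $\theta/2<s<\theta'/2$. This contradicts the criticality of $(x_0,\xi_0)$. ∎
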